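# A Short Proof of Optimal Hamiltonian Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ji, Wang, Yu and Zhao proved that total evolution time $\Theta((\varepsilon_2-\varepsilon_1)^{-1})$ is necessary and sufficient to decide whether an unknown Hamiltonian $H$ lies within $\varepsilon_1$ of a target $H_0$ or at least $\varepsilon_2$ away from it, in the normalized Frobenius norm. We give a short, self-contained proof of their theorem.

The proof never simulates $H-H_0$. The normalized trace of the single product $e^{\mathrm iH_0t}e^{-\mathrm iHt}$ is *exactly* the characteristic function of a bounded random variable with variance $\|H-H_0\|_F^2$. One inequality for the cosine therefore replaces both the Pauli coefficient analysis and the Trotter error analysis. We recover every resource bound of the original theorem, with $n+1$ ancillary qubits, $O(\log(1/\delta))$ one-qubit measurements for failure probability $\delta$, a smaller query bound, and no controlled evolution.

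## 1 Introduction

A quantum simulator is built to run a prescribed Hamiltonian $H_0$, and its output is useful only if the Hamiltonian $H$ that it actually runs is close to $H_0$. Checking this from the dynamics is called *Hamiltonian certification*. The cost of a check is the total time spent evolving under $H$.

Gao, Ji, Wang, Yu and Zhao [GJW+25] determined this cost for arbitrary Hamiltonians, assuming that the evolution can be run in both directions. Their algorithm simulates $H-H_0$ with a product formula and estimates the weight of the non-identity Pauli coefficients of the result. The analysis must bound the simulation error and also follow the Pauli coefficients through every order of a Taylor series. Neither the product formula nor the Pauli basis appears in the final time bound, which suggests a question:

*Can the distance from $H$ to $H_0$ be read directly from their two evolutions?*

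We show that one forward step under $H$, followed by one backward step under $H_0$, already encodes this distance in a form that takes a few lines to analyze.

### 1.1 Main results

**Problem 1** (Hamiltonian certification [GJW+25]). Let $H$ and $H_0$ be traceless $n$-qubit Hamiltonians. Each has at most $m$ non-zero Pauli coefficients, all of magnitude at most $B$. We are given $H_0,m,B$, thresholds $0\le\varepsilon_1<\varepsilon_2$, and queries to $e^{-\mathrm iHt}$ for real $t$. One of the following is promised, and the task is to say which:

- ACCEPT: $\|H-H_0\|_F\le\varepsilon_1$,
- REJECT: $\|H-H_0\|_F\ge\varepsilon_2$.

The value $m=4^n-1$ is allowed, so no structure is assumed. Throughout, $\Delta:=\varepsilon_2-\varepsilon_1$.

**Theorem 1.1** (Main, informal version of Theorems 4.2 and 5.1). *Problem 1 can be solved in total evolution time $O(1/\Delta)$ with $n+1$ ancillary qubits. Time $\Omega(1/\Delta)$ is required even with controlled queries and any number of ancillary qubits.*

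This is Theorem 1.1 of [GJW+25], with one ancillary qubit saved. We also prove its formal versions, Theorems 4.4 and 6.1 of that paper, in full. Table 1 compares the upper bounds.

| Resource | [GJW+25] | Theorem 4.2 |
|---|---|---|
| Evolution time | $O(\ell/\Delta)$ | $O(\ell/\Delta)$ |
| Ancillary qubits | $n+2$ | $n+1$ |
| Queries | $O(\ell\, m^{3/2}B\,\varepsilon_2\Delta^{-2})$ | $O(\ell\, mB\,\varepsilon_2^{1/2}\Delta^{-3/2})$ |
| One-qubit measurements | $O(\ell+\log(mB/\Delta))$ | $O(\ell)$ |
| Controlled evolution | used | not needed |

*Table 1: Resources for failure probability $\delta$, with $\ell=\log(1/\delta)$. Both algorithms use positive and negative times.*

### 1.2 Technical overview

**Spectral analysis of the echo.** Call $U=e^{\mathrm iH_0t}e^{-\mathrm iHt}$ the *echo*. Imagine measuring $H_0$ on the maximally mixed state and then measuring $H$. Let $W$ be the second outcome minus the first. Whether or not the Hamiltonians commute,
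$$\mathbb E\,W=0,\qquad \mathbb E\,W^2=\|H-H_0\|_F^2,\qquad \mathbb E\,e^{-\mathrm itW}=2^{-n}\operatorname{tr}U .$$
Writing $2^{-n}|\operatorname{tr}U|=\cos\theta$, a scalar Taylor bound gives $\sin\theta\approx t\|H-H_0\|_F$ with small relative error (Lemma 3.1).

This lemma replaces the following steps of [GJW+25]: the counting of Pauli products (Lemma 3.1 there), the constrained optimization (Proposition B.1), the two coefficient bounds (Lemmas 3.2 and 3.3), the Trotter bound (Proposition 2.15), and their combination (Proposition 4.2).

**Eigenphase testing.** The echo moves a maximally entangled state through the angle $\theta$. The reflections about the initial and final states therefore compose to a rotation by $2\theta$. We must decide on which side of a threshold $\sin\theta$ lies, with margin $\Theta(t\Delta)$. This takes $O(1/(t\Delta))$ rotations, each costing time $2t$, so $t$ cancels.

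If one quotes amplitude estimation at this point, as [GJW+25] does, the time bound follows from Lemma 3.1 alone. We instead prove the required test from scratch (Lemma 2.2). It uses one qubit and one measurement, which also settles the ancilla and measurement counts.

**Lower bounds.** A query of duration $t$ changes the difference between the acceptance probabilities under $H_1$ and $H_2$ by at most $2|t|\,\|H_1-H_2\|$. One induction makes this precise for adaptive algorithms.

### 1.3 Related work

**Hamiltonian certification and testing.** We keep the maximally entangled probe and the hard instances of [GJW+25]. The closest other argument is that of Kallaugher and Liang [KL25]. They test locality in time $O(1/\Delta)$ using inverse and controlled queries, and prove a matching lower bound. Locality zero corresponds to the target $H_0=0$, and general targets reduce to this one by a product formula (see [KK26]). Bounding higher moments by the second moment, as we do, also appears in [KL25].

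For a single Hamiltonian, Lee and Shin [LS25] write the probability of returning to the Bell state as an average of cosines of eigenvalue differences. They use it to certify local Hamiltonians through the evolution under $H-H_0$; see also [BCE+26]. Equation (3) below is the version of that formula for two non-commuting Hamiltonians, and it is what makes simulation unnecessary.

Shin and Tong [ST26] certify local Hamiltonians with forward evolution and large time steps. Kale and Kallaugher [KK26] treat general Hamiltonians of norm at most one in forward time $\widetilde O(1/\Delta^2)$. Negative times cannot be dropped from Theorem 1.1 [ACC+26, ELZ26]. The paper [ACC+26] also gives tight bounds for $\varepsilon_1=0$ in the normalized Schatten $p$-norms with $p\ge2$.

**Origins of the tools.** The variable $W$ is the *work* of a sudden quench [TLH07]. Its characteristic function was identified with an echo amplitude by Silva [Sil08], and for mixed states by Chenu et al. [CEMC18]. The formula for $\mathbb E\,W^2$ is the first step in the proof of the Hoffman–Wielandt inequality [HW53]. The product of two reflections comes from amplitude estimation [BHMT02]. Lemma 2.2 is an instance of quantum signal processing, and its degree reduction follows [Haa19, MW24]. The lower bound is the hybrid argument [BBBV97], used for Hamiltonians in [HTFS23, KL25, GJW+25]. None of these tools is new. Our contribution is the proof obtained by applying the work identity to certification.

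### 1.4 Discussion

The upper bound uses only two properties of the Hamiltonians: their traces agree, and a bound on their operator norms is known. The norm bound sets the length of a query and has no effect on the total time. The argument leaves two questions.

1. Is there an equally short proof without the factor $(\varepsilon_2/\Delta)^{1/2}$ in the query count?
2. The one-qubit gates of Lemma 2.2 are found by factoring polynomials. This classical preprocessing is not among the resources counted here or in [GJW+25]. Do gates given in closed form admit an analysis as simple?

## 2 Preliminaries

### 2.1 Notations

Let $d=2^n$. We write $\|A\|$ for the operator norm and $\|A\|_F=(\operatorname{tr}(A^\dagger A)/d)^{1/2}$ for the normalized Frobenius norm. The norm $\|A\|_{\mathrm{Pauli},p}$ is the $\ell_p$-norm of the Pauli coefficients of $A$, and it equals $\|A\|_F$ when $p=2$. Put $L:=mB$, so that $\|H\|,\|H_0\|\le L$ by the triangle inequality. For a unitary $G$, let $\mathsf{ctrl}(G)=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes G$.

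A query to $e^{-\mathrm iHt}$, controlled or not, costs time $|t|$. As in [GJW+25], operations that do not depend on $H$ are free. These include $e^{\pm\mathrm iH_0t}$.

### 2.2 Eigenphase testing

We need one classical fact about polynomials.

**Fact 2.1** (Fejér–Riesz). *If $g(\varphi)=\sum_{|k|\le D}c_ke^{\mathrm ik\varphi}$ is non-negative for all real $\varphi$, then $g(\varphi)=|p(e^{\mathrm i\varphi})|^2$ for some polynomial $p$ of degree at most $D$.*

It yields a circuit that compares an eigenphase with a threshold.

**Lemma 2.2** (Eigenphase testing). *Let $a,\gamma>0$. There are an integer $0\le D<5/\gamma$, one-qubit gates $V_0,\dots,V_D$, and polynomials $p_0,p_1$, depending only on $a$ and $\gamma$, with the following properties.*

1. *For every unitary $G$, the circuit*
$$\mathsf{Test}_{a,\gamma}(G):=V_D\,\mathsf{ctrl}(G)\,V_{D-1}\cdots V_1\,\mathsf{ctrl}(G)\,V_0,$$
*with each $V_j$ acting on the control qubit, maps $|0\rangle|\psi\rangle$ to $|0\rangle\,p_0(G)|\psi\rangle+|1\rangle\,p_1(G)|\psi\rangle$.*
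2. *The function $f(\varphi):=|p_1(e^{\mathrm i\varphi})|^2$ is even. It is at most $1/3$ when $|\sin(\varphi/2)|\le a-\gamma$, and at least $2/3$ when $|\sin(\varphi/2)|\ge a+\gamma$.*

Both statements are proved in Appendix A.

## 3 Spectral analysis of the Hamiltonian echo

For $t>0$, define the echo $U$ and its angle $\theta\in[0,\pi/2]$ by
$$U:=e^{\mathrm iH_0t}e^{-\mathrm iHt},\qquad \cos\theta:=|\operatorname{tr}U|/d. \tag{1}$$
The next lemma is the only estimate on Hamiltonians that the upper bound needs.

**Lemma 3.1** (Bounds on the echo angle). *Let $\sigma=\|H-H_0\|_F$. Then*
$$t^2\sigma^2\left(1-\tfrac43L^2t^2\right)\le\sin^2\theta\le t^2\sigma^2 .$$

*Proof.* Write $H=\sum_j\lambda_j|u_j\rangle\langle u_j|$ and $H_0=\sum_k\mu_k|w_k\rangle\langle w_k|$ in orthonormal eigenbases. The numbers $|\langle u_j|w_k\rangle|^2/d$ sum to one. Let the random pair $(\lambda,\mu)$ equal $(\lambda_j,\mu_k)$ with these probabilities. For any functions $g$ and $h$, expanding the trace gives
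$$\mathbb E\,[g(\mu)h(\lambda)]=\operatorname{tr}\big(g(H_0)h(H)\big)/d. \tag{2}$$
Put $W=\lambda-\mu$. Then $|W|\le2L$, and (2) gives
$$\mathbb E\,W=\frac{\operatorname{tr}(H-H_0)}d=0,\qquad \mathbb E\,W^2=\frac{\operatorname{tr}(H^2-2H_0H+H_0^2)}d=\sigma^2,\qquad \mathbb E\,e^{-\mathrm itW}=\frac{\operatorname{tr}U}d .$$
Let $\xi$ be the difference of two independent copies of $W$. Then
$$\sin^2\theta=1-|\mathbb E\,e^{-\mathrm itW}|^2=\mathbb E\,[1-\cos(t\xi)]. \tag{3}$$
We have $\mathbb E\,\xi^2=2\sigma^2$ and $|\xi|\le4L$, so $\mathbb E\,\xi^4\le32L^2\sigma^2$. Substituting $x=t\xi$ in $x^2/2-x^4/24\le1-\cos x\le x^2/2$ and taking expectations proves both bounds. ∎

The error is relative to $\sigma$. A single choice of $t$ will therefore work for all REJECT instances, however far $H$ is from $H_0$.

## 4 Bell-state assisted certification

### 4.1 Hamiltonian eigenphase encoding

Add $n$ ancillary qubits, and let $U$ act on the first of the two $n$-qubit registers. Define
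$$|\Phi\rangle:=\frac1{\sqrt d}\sum_j|j\rangle|j\rangle,\qquad R:=2|\Phi\rangle\langle\Phi|-I,\qquad G:=URU^\dagger R. \tag{4}$$

**Proposition 4.1** (Properties of the encoding). *The state $|\Phi\rangle$ lies in a plane $\mathcal P$ spanned by two orthonormal eigenvectors of $G$, with eigenvalues $e^{2\mathrm i\theta}$ and $e^{-2\mathrm i\theta}$. The gate $\mathsf{ctrl}(G)$ can be implemented with two queries, of durations $t$ and $-t$, and no further qubits. Either uncontrolled or controlled queries suffice.*

This is the usual geometry of two reflections; see Appendix B.1.

### 4.2 Robust Hamiltonian certification

The algorithm applies the eigenphase test to $G$ and takes a majority vote.

> **Algorithm 1: Echo certification**
>
> **Input:** an instance of Problem 1 and a failure probability $\delta$.
>
> **Output:** ACCEPT or REJECT.
>
> 1. Set $t=\frac1{2L}\sqrt{\Delta/\varepsilon_2}$, $\ \gamma=t\Delta/3$, $\ a=t\varepsilon_1+\gamma$, and $r=\lceil18\ln(1/\delta)\rceil$. Define $G$ by (1) and (4).
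> 2. Prepare $|0\rangle|\Phi\rangle$.
> 3. Repeat $r$ times: apply $\mathsf{Test}_{a,\gamma}(G)$, measure the control qubit, and flip it if the outcome is $1$.
> 4. Return REJECT if more than half of the outcomes are $1$. Otherwise return ACCEPT.

**Theorem 4.2.** *For all $0\le\varepsilon_1<\varepsilon_2$ and $\delta\in(0,1/3]$, Algorithm 1 solves Problem 1 with probability at least $1-\delta$. It uses $n+1$ ancillary qubits and $r=\lceil18\ln(1/\delta)\rceil$ one-qubit measurements. Its total evolution time $T$ and number of queries $Q$ satisfy*
$$T\le\frac{30\,r}{\Delta},\qquad Q\le\frac{60\,r\,mB}{\Delta}\sqrt{\frac{\varepsilon_2}{\Delta}} .$$

The proof is in Appendix B.2.

Theorem 4.4 of [GJW+25] states its query bound in two regimes, and both follow. If $\varepsilon_2\le2\varepsilon_1$, then $\sqrt{\varepsilon_2/\Delta}\le\varepsilon_2/\Delta\le2\varepsilon_1/\Delta$, so $Q=O(mB\varepsilon_1\Delta^{-2}\log(1/\delta))$. Otherwise $\varepsilon_2/\Delta<2$, so $Q=O(mB\Delta^{-1}\log(1/\delta))$. These are the bounds given there, with $m$ in place of $m^{3/2}$.

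## 5 Lower bounds

We state the lower bound for all Pauli norms, since the proof is the same.

**Theorem 5.1.** *Let $0\le\varepsilon_1<\varepsilon_2\le B$ and $p\in[1,\infty]$, and let $k$ be an integer with $1\le k\le\min(m,2n+1)$. Suppose an algorithm solves Problem 1, with $\|\cdot\|_{\mathrm{Pauli},p}$ in place of $\|\cdot\|_F$, with probability at least $2/3$. It may be adaptive and may use ancillary qubits, controlled queries and negative times. Then its total evolution time satisfies*
$$T\ge\frac{k^{1/p-1/2}}{6\Delta}.$$

Taking $k=1$ gives $T\ge1/(6\Delta)$ for every $p$, and $p=2$ completes Theorem 1.1. With $B=1$, the choices $k=1$ and $k=m\le2n+1$ give the two assertions of Theorem 6.1 of [GJW+25]. Appendix C contains the model and the proof.

## A Deferred proofs in Preliminaries

*Proof of Fact 2.1.* The case $g=0$ is trivial. Otherwise, lower $D$ until $c_D\ne0$. Since $c_{-k}=\overline{c_k}$, the $2D$ roots of $\sum_kc_kz^{k+D}$ are non-zero and are symmetric, with multiplicity, under $\alpha\mapsto1/\bar\alpha$. Roots on the unit circle have even multiplicity because $g$ does not change sign. The roots therefore split into $D$ pairs $\alpha_j,1/\bar\alpha_j$.

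For $|z|=1$ we have $z^{-1}(z-\alpha)(z-1/\bar\alpha)=-|z-\alpha|^2/\bar\alpha$. Hence $g(\varphi)=c\prod_j|e^{\mathrm i\varphi}-\alpha_j|^2$ for a constant $c$, which must be positive. Take $p(z)=\sqrt c\,\prod_j(z-\alpha_j)$. ∎

*Proof of Lemma 2.2.* We first choose $f$ and then build the circuit.

Let $N=\lceil5/\gamma\rceil$ and $D=N-1$. The Fejér kernel $F(s)=\frac1N\big|\sum_{k=0}^{D}e^{\mathrm iks}\big|^2$ is even and non-negative, and has average one over a period. Summing the geometric series gives $F(s)\le1/(N\sin^2(s/2))\le\pi^2/(Ns^2)$ for $0<|s|\le\pi$. Let $\chi(\varphi)$ be the indicator of $|\sin(\varphi/2)|>a$, and set
$$f(\varphi):=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\varphi-s)F(s)\,ds .$$
This convolution is an even trigonometric polynomial of degree at most $D$, with values in $[0,1]$.

Suppose $|\sin(\varphi/2)|$ differs from $a$ by at least $\gamma$. Since $|\sin(\varphi/2)|$ is $\frac12$-Lipschitz, $\chi(\varphi-s)=\chi(\varphi)$ whenever $|s|<2\gamma$. Therefore
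$$|f(\varphi)-\chi(\varphi)|\le\frac1\pi\int_{2\gamma}^\infty\frac{\pi^2}{Ns^2}\,ds=\frac{\pi}{2N\gamma}\le\frac\pi{10}<\frac13 .$$
Fact 2.1 gives polynomials $p_0,p_1$ of degree at most $D$ with $|p_0(e^{\mathrm i\varphi})|^2=1-f(\varphi)$ and $|p_1(e^{\mathrm i\varphi})|^2=f(\varphi)$. This proves item 2.

For item 1, let $\Lambda(z)=\operatorname{diag}(1,z)$. We claim that any $\mathbb C^2$-valued polynomial $v(z)=\sum_{k=0}^Dv_kz^k$ of unit norm on the unit circle can be written as
$$v(z)=V_D\Lambda(z)V_{D-1}\cdots V_1\Lambda(z)V_0|0\rangle$$
with unitaries $V_j$. This is clear for $D=0$. For $D\ge1$, the coefficient of $e^{\mathrm iD\varphi}$ in the identity $\|v(e^{\mathrm i\varphi})\|^2=1$ gives $\langle v_0,v_D\rangle=0$. We can thus choose a unitary $V_D$ with $V_D^\dagger v_0\in\mathbb C|0\rangle$ and $V_D^\dagger v_D\in\mathbb C|1\rangle$. The first entry of $V_D^\dagger v(z)$ then has no $z^D$ term, and the second has no constant term. So $\Lambda(z)^{-1}V_D^\dagger v(z)$ is a polynomial of degree at most $D-1$, still of unit norm on the circle. The claim follows by induction.

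Apply the claim to $v(z)=p_0(z)|0\rangle+p_1(z)|1\rangle$. If $G|\psi\rangle=z|\psi\rangle$, then $\mathsf{ctrl}(G)$ acts as $\Lambda(z)$ on the control qubit. Item 1 therefore holds for eigenvectors of $G$, and by linearity for all states. ∎

## B Deferred proofs in Bell-state assisted certification

### B.1 Hamiltonian eigenphase encoding

*Proof of Proposition 4.1.* We have $\langle\Phi|U|\Phi\rangle=\operatorname{tr}U/d$. So, up to a global phase, $U|\Phi\rangle=\cos\theta|\Phi\rangle+\sin\theta|\Phi^\perp\rangle$ for a unit vector $|\Phi^\perp\rangle$ orthogonal to $|\Phi\rangle$. If $\theta=0$, any such vector will do. Let $\mathcal P$ be the span of $|\Phi\rangle$ and $|\Phi^\perp\rangle$.

The operators $URU^\dagger$ and $R$ are the reflections about $U|\Phi\rangle$ and $|\Phi\rangle$. Both preserve $\mathcal P$, and in the basis $|\Phi\rangle,|\Phi^\perp\rangle$,
$$G|_{\mathcal P}=\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}\begin{pmatrix}1&0\\0&-1\end{pmatrix}=\begin{pmatrix}\cos2\theta&-\sin2\theta\\ \sin2\theta&\cos2\theta\end{pmatrix}.$$
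This rotation has orthonormal eigenvectors with eigenvalues $e^{\pm2\mathrm i\theta}$.

Finally, $\mathsf{ctrl}(G)=U\,\mathsf{ctrl}(R)\,U^\dagger\,\mathsf{ctrl}(R)$, and each of $U,U^\dagger$ takes one uncontrolled query. If the oracle is supplied in controlled form, control all four factors on the same qubit. ∎

### B.2 Robust Hamiltonian certification

*Proof of Theorem 4.2.* The choice of $t$ makes $\frac43L^2t^2=\Delta/(3\varepsilon_2)\le\frac13$. By Lemma 3.1, an ACCEPT instance has $\sin\theta\le t\varepsilon_1=a-\gamma$, and a REJECT instance has
$$\sin\theta\ge t\varepsilon_2\sqrt{1-\frac{\Delta}{3\varepsilon_2}}\ge t\varepsilon_2\Big(1-\frac{\Delta}{3\varepsilon_2}\Big)=a+\gamma .$$
By Lemma 2.2, $f(2\theta)\le1/3$ in the first case and $f(2\theta)\ge2/3$ in the second.

Suppose a round starts in $|0\rangle|\psi\rangle$ with $|\psi\rangle\in\mathcal P$, as the first round does. By Proposition 4.1 and the evenness of $f$, the outcome is $1$ with probability $\|p_1(G)|\psi\rangle\|^2=f(2\theta)$. After outcome $b$, the $2n$ remaining qubits are in a state proportional to $p_b(G)|\psi\rangle$, which again lies in $\mathcal P$.

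The $r$ outcomes are therefore independent, and each is wrong with probability at most $1/3$. The algorithm errs only if at least half of them are wrong. By Hoeffding's inequality, this has probability at most $e^{-2r(1/6)^2}\le\delta$.

Each round makes one measurement and $2D<10/\gamma=30/(t\Delta)$ queries, each costing time $t$. Hence $T\le30r/\Delta$ and $Q\le30r/(t\Delta)=60rL\Delta^{-1}\sqrt{\varepsilon_2/\Delta}$. The ancillary qubits are the second register of $|\Phi\rangle$ and the control qubit. ∎

## C Lower bounds of Hamiltonian certification

### C.1 Model of quantum experiments

An algorithm is a tree of finite depth acting on a workspace with a fixed initial state. Its leaves are labelled ACCEPT or REJECT. Each internal node is of one of two kinds:

- A *query* applies $e^{-\mathrm iHt}$ or $\mathsf{ctrl}(e^{-\mathrm iHt})$ to part of the workspace, for some real $t$. It has one child.
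- A *free operation* has Kraus operators $K_s$ that do not depend on $H$, with $\sum_sK_s^\dagger K_s=I$. It has one child for each outcome $s$.

Free operations include unitaries, measurements and state preparation. Let $T(u)$ be the largest sum of $|t|$ along a path from node $u$ to a leaf. The total evolution time $T$ is its value at the root. This model contains the adaptive experiments of [GJW+25], and it also allows quantum memory between experiments.

### C.2 Proof of lower bounds

*Proof of Theorem 5.1.* Let $H_1,H_2$ be Hamiltonians and put $\kappa=\|H_1-H_2\|$. The derivative of $s\mapsto e^{-\mathrm iH_1s}e^{-\mathrm iH_2(t-s)}$ has norm $\kappa$. Hence the query unitaries $O_1,O_2$ of duration $t$, controlled or not, satisfy $\|O_1-O_2\|\le\kappa|t|$.

For a node $u$, let $0\preceq A_j(u)\preceq I$ be the operator such that the algorithm, started at $u$ in state $\rho$ with $H=H_j$, accepts with probability $\operatorname{tr}(A_j(u)\rho)$. We show by induction from the leaves that
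$$\|A_1(u)-A_2(u)\|\le2\kappa T(u).$$

- At a leaf, the two operators are equal.
- At a query with child $v$, we have $A_j(u)=O_j^\dagger A_j(v)O_j$. The difference has norm at most $2\kappa|t|+2\kappa T(v)=2\kappa T(u)$.
- At a free operation with children $v_s$, the difference is $\sum_sK_s^\dagger\big(A_1(v_s)-A_2(v_s)\big)K_s$. Each middle factor lies between $-2\kappa T(u)I$ and $2\kappa T(u)I$, so the sum does too.

An algorithm that accepts $H_1$ and rejects $H_2$, each with probability at least $2/3$, therefore has $2\kappa T\ge1/3$.

It remains to choose the instances. The $2n+1$ Pauli operators
$$Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(n-i)},\quad Z^{\otimes(i-1)}\otimes Y\otimes I^{\otimes(n-i)}\quad(1\le i\le n),\qquad Z^{\otimes n}$$
anticommute pairwise. Let $S$ be the sum of any $k$ of them, so that $S^2=kI$. Take $H_0=0$ and $H_j=\varepsilon_jk^{-1/p}S$ for $j=1,2$. These Hamiltonians are traceless and have at most $m$ non-zero coefficients, each at most $B$. Since $\|H_j\|_{\mathrm{Pauli},p}=\varepsilon_j$, the first is an ACCEPT instance and the second is a REJECT instance. Here $\kappa=\Delta k^{1/2-1/p}$, so
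$$T\ge\frac1{6\kappa}=\frac{k^{1/p-1/2}}{6\Delta}.\qquad∎$$
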